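# Gaussian averages of interpolated bodies up to an additive constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon, Litvak, Mendelson and Pajor estimated the Gaussian averages of $B_{p_0}^n\cap tB_{p_1}^n$ and $B_{p\infty}^n\cap\rho B_2^n$ up to multiplicative factors. We compute both up to an additive absolute constant, and up to a factor $1+O(1/\ln n)$, uniformly in all parameters. The additive estimate needs no symmetry. It holds for any intersection of $m$ weighted and translated $\ell_p$-balls that lies in the unit cube, with an error of the optimal order $m$. Up to an error of the same size, the supremum of the process is itself a sum of independent random variables. We apply the results to random sections.

Keywords: Approximate reconstruction, Gaussian averages, Gelfand widths, interpolation, Lagrange duality, $p$-ellipsoids.

## 1 Introduction

Gaussian averages of intersections control the diameter of a random section of a convex body, and with it the error of reconstruction from random measurements. They are usually known only in order of magnitude. Here we ask for their actual values.

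Let $G=(g_1,\dots,g_n)$ be a standard Gaussian vector and let $g$ be a standard Gaussian variable. For a compact $T\subset\mathbb R^n$ put
$$h_T(y)=\max_{x\in T}\langle x,y\rangle,\qquad \ell_*(T)=\mathbb E\,h_T(G),\qquad T_\rho=T\cap\rho B_2^n .$$
Gordon, Litvak, Mendelson and Pajor [GoLMP] studied two families. The first is $L=B_{p_0}^n\cap tB_{p_1}^n$, where the conjugate exponents satisfy $1\le q_0<q_1\le\infty$, $1/r=1/q_0-1/q_1$ and $1\le t\le n^{1/r}$. They found $\ell_*(L)$ up to absolute factors, except in a range of large $t$ where their bounds differ by a factor exponential in $q_1/r$. The second is $B_{p\infty}^n\cap\rho B_2^n$, $0<p\le1$, where for $p<1$ their bounds differ by a factor $C/(1-p)$.

We treat all bodies of the form
$$T=\Big\{x\in Q\ \Big|\ \sum_{i=1}^n\phi_{ij}(x_i)\le1\ \text{ for every } j\le m\Big\}.\tag{1}$$
Here $Q=I_1\times\dots\times I_n$ is a product of nondegenerate compact intervals containing $0$, and $\phi_{ij}:I_i\to\mathbb R$ are continuous convex functions with $\phi_{ij}(0)=0$. For example, take $m$ sets $\{\sum_i|x_i-z_i|^p/\sigma_i^p\le1\}$ containing the origin in their interiors, each with its own exponent $p\ge1$, centre and semi-axes. Their intersection has the form (1).

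Imposing the constraints only on average leads to
$$\Phi(T)=\max\Big\{\sum_{i=1}^n\mathbb E\,gf_i(g)\ \Big|\ f_i:\mathbb R\to I_i,\ \ \sum_{i=1}^n\mathbb E\,\phi_{ij}(f_i(g))\le1\ \text{ for every } j\le m\Big\}.\tag{2}$$
This number depends on the representation (1). It is the minimum of an explicit convex function of $m$ variables, which involves only one-dimensional integrals (Lemma 4.1).

The two theorems below are proved, with some complements, in Section 5.

**Theorem A** *Let $T$ be given by (1), with $Q\subset bB_\infty^n$. Then*
$$\Phi(T)-50\,mb\le\ell_*(T)\le\Phi(T).$$
*Moreover, there are a number $a$ and convex $b$-Lipschitz functions $\psi_i$ such that $\Delta=a+\sum_i\psi_i(g_i)-h_T(G)$ satisfies $\Delta\ge0$ and $\mathbb E\exp(\Delta/(72b))\le2^m$.*

For $L$ we may take $Q=B_\infty^n$ and, by averaging, all $f_i$ equal. Thus, for all values of the parameters,
$$0\le n\max\Big\{\mathbb E\,gf(g)\ \Big|\ |f|\le1,\ \|f(g)\|_{L_{p_0}}\le n^{-1/p_0},\ \|f(g)\|_{L_{p_1}}\le tn^{-1/p_1}\Big\}-\ell_*(L)\le100 .$$

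For permutation invariant sets the number of constraints plays no role, and weak-$\ell_p$ balls may be included. Let $w_1\ge\dots\ge w_n>0$. Let $\mathcal F$ be any family of even convex functions on $\mathbb R$ with $\phi(0)=0$ and $\phi(w_1)\le1$; the last condition can be arranged by truncating $w$. Put
$$K=\Big\{x\ \Big|\ x_k^*\le w_k\text{ for }k\le n,\ \ \sum_i\phi(x_i)\le1\text{ for }\phi\in\mathcal F\Big\}.$$
Define $\xi(v)$, $0<v\le n$, by $n\Pr(|g|>\xi(v))=v$, and set
$$\Psi(K)=\sup\Big\{\int_0^nf\xi\ \Big|\ f\text{ non-increasing},\ 0\le f(v)\le w_{\lceil v\rceil},\ \int_0^n\phi(f)\le1\text{ for }\phi\in\mathcal F\Big\}.\tag{3}$$

**Theorem B** *There is an absolute constant $C$ such that for every such $K$,*
$$0\le\Psi(K)-\ell_*(K)\le C\min\Big\{w_1,\ \frac{\Psi(K)}{\ln(2n)}\Big\}.$$

This covers $L$, with $w_k=1$ and $\Psi(L)=\Phi(L)$. It also covers $B^n_{p\infty}\cap\rho B_q^n$ for all $p>0$ and $q\ge1$, with $w_k=\min\{\rho,k^{-1/p}\}$.

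For unconditional bodies we show in addition that $\Phi$ and $\ell_*$ differ at most by a factor of order $\sqrt{\ln\ln m}$. The orders $m$, $1/\ln n$ and $\sqrt{\ln\ln m}$ cannot be improved. Evaluating (3) closes both gaps in [GoLMP] and gives the exact constants for the weak-$\ell_p$ balls. For instance,
$$\ell_*(B^n_{1\infty}\cap\rho B_2^n)=\Big(\tfrac{2\sqrt2}3+o(1)\Big)\ln^{3/2}(2n\rho^2)\qquad\text{as } n\rho^2\to\infty,\ \rho<1 .$$

Let us compare this with earlier work. Replacing independent variables by disjointly supported ones, as (3) does, is a classical way to find averages of symmetric norms up to constant factors [JS, GoLSW, MS]. In the permutation invariant case finer information comes from concentration of order statistics, where the scale $1/\ln n$ already appears; see [T], and [LyT] for $\ell_p^n$. For general convex sets, Pathak and Zhivotovskiy [PZ] express $\ell_*$ through metric projections and intrinsic volumes, which are again $n$-dimensional quantities.

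The upper bound $\ell_*\le\Phi$ is the easy half of Theorem A. It is the familiar fluid relaxation of random linear programs (see e.g. [LY]). The closest converse estimates known to us concern descent cones [ALMT, FM, DHAL]. In particular, Foygel and Mackey [FM] obtained a bounded additive error for a descent cone intersected with $B_2^n$, under a decomposability assumption. Theorem A requires no cone structure, Euclidean constraint, curvature or symmetry.

The geometric application is to the "Low $M^*$-estimate". In Section 6 we bound the radius of a random section of $T$ from both sides in terms of $\Phi(T_\rho)$. We then evaluate the bounds for $p$-ellipsoids, with constants independent of $p$ and of the semi-axes.

## 2 Preliminaries and Notation

We write $(x_k^*)$ for the non-increasing rearrangement of $(|x_k|)$, so that $B^n_{p\infty}=\{x\mid x_k^*\le k^{-1/p}\text{ for all }k\}$. The letters $c,C$ denote positive absolute constants, and $A\sim B$ means $cA\le B\le CA$. Functions satisfying the constraints in (2) or (3) are called *admissible*. The representation (1) is *unconditional* if $I_i=[-b_i,b_i]$ and all $\phi_{ij}$ are even.

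Let $\omega$ be the density of $g$. For $a\ge0$ we have $\Pr(g>a)\le\sqrt{\pi/2}\,\omega(a)$, and therefore
$$(1+a)\Pr(g>a)\le\mathbb E\,(1+g)1_{\{g>a\}}=\Pr(g>a)+\omega(a)\le3\omega(a).\tag{4}$$
Put $\Xi(v)=\int_0^v\xi$. The usual tail estimates give, for $0<v\le n$,
$$1+\xi(v)\sim\sqrt{\ln(2n/v)},\qquad\Xi(v)\sim v\sqrt{\ln(2n/v)},\qquad\int_0^v\xi^2\sim v\ln(2n/v),\tag{5}$$
and $\xi(v)=(1+o(1))\sqrt{2\ln(n/v)}$ as $n/v\to\infty$.

The *conjugate* of a continuous convex function $\phi$ on a compact interval $I$ is $\psi(u)=\max_{s\in I}(su-\phi(s))$. For all but countably many $u$ the maximizer is unique and equals $\psi'(u)$. Outside countable sets of $s$ and $u$,
$$\operatorname{sign}(u-\phi'(s))=\operatorname{sign}(\psi'(u)-s).\tag{6}$$
We disregard these exceptional sets below.

## 3 An estimate on Gaussian variables

We compare the conjugates of two convex functions. The fluctuations of their difference turn out to be controlled by the average loss from using the maximizer of one problem in the other. The second moment bound in the proof is a one-dimensional relative of the stability inequality for Kantorovich potentials of Delalande and Mérigot [DM].

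**Lemma 3.1** *Let $\phi_0,\phi_1$ be continuous convex functions on a compact interval $I$, with conjugates $\psi_0,\psi_1$. Assume that $f_k=\psi_k'$ satisfies $|f_k(u)|\le\varepsilon(1+|u|)$ for $k=0,1$. Put $Z=\psi_1-\psi_0$ and*
$$D(u)=\psi_1(u)-uf_0(u)+\phi_1(f_0(u))\ge0 .$$
*Then for $|\tau|\le1/(18\varepsilon)$,*
$$\ln\mathbb E\exp\big(\tau(Z(g)-\mathbb EZ(g))\big)\le\tfrac12|\tau|\,\mathbb ED(g).$$

**Proof:** Let $A_s$ be the open interval with endpoints $\phi_0'(s)$ and $\phi_1'(s)$. By (6), $u\in A_s$ exactly when $s$ lies strictly between $f_0(u)$ and $f_1(u)$. Hence
$$|Z'(u)|=\int_I1_{A_s}(u)\,ds,\qquad D(u)=\int_{f_0(u)}^{f_1(u)}(u-\phi_1'(s))\,ds=\int_I|u-\phi_1'(s)|\,1_{A_s}(u)\,ds .$$
Here $|u-\phi_1'(s)|$ is the length of the part of $A_s$ on one side of $u$, and the side depends only on $s$. It follows that
$$\mathbb ED(g)\ge\frac12\int_I\iint_{A_s\times A_s}\min\{\omega(u),\omega(v)\}\,du\,dv\,ds.\tag{7}$$

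Let $W_s(u)$ be the length of the part of $A_s$ between $0$ and $u$, and put
$$V(u)=\int_IW_s(u)\,ds=\Big|\int_0^u|Z'|\Big| .$$
If $W_s(u)>0$, then $s$ lies between $f_0(v)$ and $f_1(v)$ for some $|v|\le|u|$, so $|s|\le\varepsilon(1+|u|)$. By the Cauchy–Schwarz inequality,
$$V(u)^2\le2\varepsilon(1+|u|)\int_IW_s(u)^2\,ds .$$
Writing $W_s^2$ as a double integral and using (4), we get
$$\mathbb E(1+|g|)W_s(g)^2\le\iint_{A_s\times A_s}\mathbb E(1+g)1_{\{g>\max(|u|,|v|)\}}\,du\,dv\le3\iint_{A_s\times A_s}\min\{\omega(u),\omega(v)\}\,du\,dv .$$
Together with (7) this gives $\mathbb EV(g)^2\le12\varepsilon\,\mathbb ED(g)$.

For $k\ge3$, the bound $|Z'(u)|\le2\varepsilon(1+|u|)$ and (4) give
$$\mathbb EV(g)^k=k\int_{\mathbb R}V(u)^{k-1}|Z'(u)|\Pr(g>|u|)\,du\le6\varepsilon k\,\mathbb EV(g)^{k-1}.$$
Thus $\mathbb EV(g)^k\le k!\,(6\varepsilon)^{k-1}\mathbb ED(g)$ for all $k\ge2$. The variable $Y=Z(g)-Z(0)$ satisfies $|Y|\le V(g)$, so
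$$\ln\mathbb Ee^{\tau(Y-\mathbb EY)}\le\mathbb E(e^{\tau Y}-1-\tau Y)\le|\tau|\,\mathbb ED(g)\sum_{k\ge2}(6\varepsilon|\tau|)^{k-1}\le\tfrac12|\tau|\,\mathbb ED(g).\qquad\square$$

## 4 Interpolation results

In [GoLMP] the support function of an intersection is described by formulas of Holmstedt type, which lose a constant factor. We use Lagrange duality, which is exact.

Let $T$ be given by (1). For $\lambda\in\mathbb R_+^m$ let $\phi_i^\lambda=\sum_j\lambda_j\phi_{ij}$, let $\psi_i^\lambda$ be its conjugate on $I_i$, and put
$$F(\lambda,y)=\sum_{j=1}^m\lambda_j+\sum_{i=1}^n\psi_i^\lambda(y_i).$$
This function is convex and Lipschitz in $\lambda$, uniformly in $y$, and $F(\lambda,y)\ge\sum_j\lambda_j$. Hence $\mathbb EF(\cdot,G)$ attains its minimum on $\mathbb R^m_+$. Fix a minimizer $\mu$ and put
$$f_i=(\psi_i^\mu)',\qquad D_i^\lambda(u)=\psi_i^\lambda(u)-uf_i(u)+\phi_i^\lambda(f_i(u)).$$

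**Lemma 4.1** *(i) For every $y$, $h_T(y)=\min_{\lambda\in\mathbb R_+^m}F(\lambda,y)$.*

*(ii) The functions $f_i$ attain the maximum in (2), and $\Phi(T)=\mathbb EF(\mu,G)$.*

*(iii) For every $\lambda\in\mathbb R^m_+$, $\ \mathbb EF(\lambda,G)-\mathbb EF(\mu,G)\ge\sum_i\mathbb ED_i^\lambda(g)$.*

**Proof:** Part (i) is the minimax theorem for $\langle x,y\rangle+\sum_j\lambda_j(1-\sum_i\phi_{ij}(x_i))$ on $Q\times\mathbb R_+^m$.

Put $a_j=1-\sum_i\mathbb E\phi_{ij}(f_i(g))$. Since $\psi_i^\mu(u)=uf_i(u)-\phi_i^\mu(f_i(u))$,
$$\mathbb EF(\lambda,G)-\mathbb EF(\mu,G)=\sum_i\mathbb ED_i^\lambda(g)+\langle\lambda-\mu,a\rangle.\tag{8}$$
If $s$ is a maximizer in the definition of $\psi_i^\lambda(u)$, then $us-\phi_i^\mu(s)\le\psi_i^\mu(u)$, whence
$$0\le D_i^\lambda(u)\le\sum_j(\lambda_j-\mu_j)\big(\phi_{ij}(f_i(u))-\phi_{ij}(s)\big).$$
As $\lambda\to\mu$ we have $s\to f_i(u)$, by uniqueness of the maximizer. Dominated convergence gives $\mathbb ED_i^\lambda(g)=o(\|\lambda-\mu\|_2)$. By (8) and the minimality of $\mu$, it follows that $\langle\lambda-\mu,a\rangle\ge0$ on $\mathbb R_+^m$. This proves (iii).

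It also shows that $a\ge0$ and $\langle\mu,a\rangle=0$. So the $f_i$ are admissible, and $\mathbb EF(\mu,G)=\sum_i\mathbb Egf_i(g)$. Finally, any admissible $\tilde f_i$ satisfy
$$\sum_i\mathbb Eg\tilde f_i(g)\le\sum_i\mathbb E\big(\psi_i^\mu(g)+\phi_i^\mu(\tilde f_i(g))\big)\le\mathbb EF(\mu,G).\qquad\square$$

Thus $\ell_*(T)=\mathbb E\min F$ and $\Phi(T)=\min\mathbb EF$. The next lemma bounds the cost of exchanging the two operations. In statistics such bounds are known as the Wilks phenomenon (cf. [BM]), and our hypothesis is a two-sided form of the central condition of [EGMRW]. The homothety in the proof is the device of Blum and Kalai [BK].

**Lemma 4.2** *Let $\Lambda\subset\mathbb R^m$ be a closed convex set with nonempty interior, and let $\mu\in\Lambda$. Let $H$ be a random continuous convex function on $\Lambda$ with $H(\mu)=0$. Assume that $\bar H=\mathbb EH$ is finite and nonnegative, that $\int_\Lambda e^{-\bar H}<\infty$, and that*
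$$\ln\mathbb E\,e^{\tau(H(\lambda)-\bar H(\lambda))}\le\tfrac12|\tau|\bar H(\lambda)\qquad\text{for }\lambda\in\Lambda,\ |\tau|\le\eta .$$
*Then $\Delta=-\inf_\Lambda H$ satisfies $\mathbb Ee^{\eta\Delta/4}\le2^m$.*

**Proof:** By scaling we may take $\eta=1$. If $U$ is convex on $\Lambda$ and $z\in\Lambda$, then restricting the integral to $(z+\Lambda)/2\subset\Lambda$ gives
$$\int_\Lambda e^{-U}\ge2^{-m}e^{-U(z)/2}\int_\Lambda e^{-U/2}.\tag{9}$$
Put $J=\int_\Lambda e^{-\bar H}>0$, $A=\int_\Lambda e^{-H}$ and $B=\int_\Lambda e^{H/2-2\bar H}$. The hypothesis, and (9) with $U=\bar H$ and $z=\mu$, yield
$$\mathbb EA\le\int_\Lambda e^{-\bar H/2}\le2^mJ,\qquad\mathbb EB\le\int_\Lambda e^{-5\bar H/4}\le J .$$
The Cauchy–Schwarz inequality and (9) with $U=H$ give
$$J^2\le B\int_\Lambda e^{-H/2}\le2^me^{-\Delta/2}AB .$$
Therefore $\mathbb Ee^{\Delta/4}\le2^{m/2}J^{-1}(\mathbb EA\,\mathbb EB)^{1/2}\le2^m$. $\square$

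## 5 Gaussian averages of interpolated bodies

The first theorem contains Theorem A.

**Theorem 5.1** *Let $T$ be given by (1), and let $\Delta=F(\mu,G)-h_T(G)$. Then $\Delta\ge0$ and $\mathbb E\Delta=\Phi(T)-\ell_*(T)$.*

*(i) If $Q\subset bB_\infty^n$, then $\mathbb Ee^{\Delta/(72b)}\le2^m$ and $\mathbb E\Delta\le50\,mb$.*

*(ii) If the representation is unconditional and $|f_i(u)|\le\varepsilon(1+|u|)$ for all $i$ and $u$, then $\mathbb Ee^{\Delta/(288\varepsilon)}\le2^m$ and $\mathbb E\Delta\le200\,m\varepsilon$.*

**Proof:** The first assertions follow from Lemma 4.1. The bounds on $\mathbb E\Delta$ follow from the exponential bounds by Jensen's inequality. Put $H(\lambda)=F(\lambda,G)-F(\mu,G)$. Its mean $\bar H$ is nonnegative and grows at least linearly at infinity.

(i) The difference $H(\lambda)-\bar H(\lambda)$ is the sum of the independent variables $(\psi_i^\lambda-\psi_i^\mu)(g_i)$, each centred. All the derivatives $(\psi_i^\lambda)'$ are bounded by $b$. By Lemma 3.1 and Lemma 4.1(iii), for $|\tau|\le1/(18b)$,
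$$\ln\mathbb Ee^{\tau(H(\lambda)-\bar H(\lambda))}\le\tfrac12|\tau|\sum_i\mathbb ED_i^\lambda(g)\le\tfrac12|\tau|\bar H(\lambda).$$
Now apply Lemma 4.2 with $\Lambda=\mathbb R_+^m$.

(ii) Take $\Lambda=\mu/2+\mathbb R_+^m$. For $\lambda\in\Lambda$ and $s>0$ we have $(\phi_i^\lambda)'(s)\ge(\phi_i^\mu)'(s)/2$. By (6) and symmetry,
$$|(\psi_i^\lambda)'(u)|\le|f_i(2u)|\le2\varepsilon(1+|u|).$$
So Lemma 4.2 applies on $\Lambda$ with $\eta=1/(36\varepsilon)$. The midpoint of $\mu$ and a minimizer of $H$ on $\mathbb R^m_+$ belongs to $\Lambda$. By convexity, $-\inf_\Lambda H\ge\Delta/2$, and the claim follows. $\square$

Part (ii) can be much stronger than part (i). It gives an error $O(1/\sqrt{\ln n})$ for $B_1^n$ and $O(1/\sqrt n)$ for $B_2^n$.

**Proof of Theorem B:** Let $y=y(G)\in K$ be the almost surely unique point with $\langle y,G\rangle=h_K(G)$. View $|y_i|$ and $|g_i|$ as functions on the product of the probability space and $\{1,\dots,n\}$, which has total mass $n$. The non-increasing rearrangement of the second function is $\xi$. Let $f$ be that of the first.

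Then $\int\phi(f)=\mathbb E\sum_i\phi(y_i)\le1$ for $\phi\in\mathcal F$. The set $\{|y_i|>w_k\}$ has mass at most $k-1$, so $f(v)\le w_k$ for $v>k-1$. Hence $f$ is admissible, and the Hardy–Littlewood inequality gives $\ell_*(K)\le\int f\xi\le\Psi(K)$.

For the converse, first consider $B_\infty^n\cap vB_1^n$ with $0<v\le n$. Its support function at $G$ is $S_v=\int_0^vg^*_{\lceil u\rceil}\,du$. With $Q=B_\infty^n$ and the single constraint $\sum_i|x_i|/v\le1$,
$$\mathbb EF(\lambda,G)=\lambda+n\,\mathbb E(|g|-\lambda/v)_+ .$$
Thus $\mu=v\xi(v)$, $\Phi=\Xi(v)$ and $|f_i(u)|=1_{\{|u|>\xi(v)\}}$. Theorem 5.1(ii) gives
$$\Xi(v)-\mathbb ES_v\le\frac{200}{1+\xi(v)}.\tag{10}$$

Now let $f$ be admissible in (3), and let $N(s)$ be the measure of $\{f>s\}$. By Jensen's inequality the vector with coordinates $x_k=\int_{k-1}^kf$ belongs to $K$. Since $K$ is invariant under permutations and changes of signs,
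$$h_K(G)\ge\sum_kx_kg_k^*=\int_0^{w_1}S_{N(s)}\,ds .$$
On the other hand, $\int f\xi=\int_0^{w_1}\Xi(N(s))\,ds$. By (10), with $\xi(0)=\infty$,
$$\int_0^nf\xi-\ell_*(K)\le\int_0^{w_1}\frac{200\,ds}{1+\xi(N(s))}\le200\,w_1 .$$

It remains to bound the middle integral by $C\Psi(K)/\ln(2n)$. For $1\le v\le n$ we have $v\ln(2n/v)\ge\ln(2n)$. So, by (5), the integrand is at most $C\,\Xi(N(s))/\ln(2n)$ where $N(s)\ge1$. The set where $N(s)<1$ contributes at most $Cw_1/\sqrt{\ln(2n)}$. This suffices, because $w_1 1_{(0,1]}$ is admissible and so $\Psi(K)\ge cw_1\sqrt{\ln(2n)}$. $\square$

The next theorem is useful when $m$ is too large for the additive estimate.

**Theorem 5.2** *Assume that (1) is unconditional and that $\phi_{ij}(b_i)\le1$ for all $i,j$, that is, $Q$ is the smallest box containing $T$. Then*
$$\ell_*(T)\le\Phi(T)\le C\sqrt{\ln\ln(16m)}\ \ell_*(T).$$

**Proof:** Let $U_i=\xi^{-1}(|g_i|)/n$. These variables are independent and uniform on $(0,1)$. By (5),
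$$J(\pi):=\mathbb E|g_i|1_{\{U_i\le\pi\}}\sim\pi\sqrt{\ln(2/\pi)} .$$
Put $\pi_i(s)=\Pr(|f_i(g)|>s)$ and $z_i(u)=\int_0^{b_i}1_{\{u\le\pi_i(s)\}}ds$. Since $f_i$ is odd and non-decreasing, $|f_i(g_i)|=z_i(U_i)$ almost surely, and
$$\Phi(T)=\sum_i\int_0^{b_i}J(\pi_i(s))\,ds .$$
Let $k=\lceil\ln(3m)\rceil$. Split this expression as $\Phi_1+\Phi_2$, according to whether $\pi_i(s)>k^{-2}$ or not.

By Jensen's inequality the vector $(\mathbb E|f_i(g)|)_i$ belongs to $T$, with any choice of signs. Hence
$$\Phi_1\le C\sqrt{\ln(2k^2)}\sum_i\mathbb E|f_i(g)|\le C\sqrt{\ln\ln(16m)}\ \ell_*(T).$$

For $\Phi_2$ we use a form of randomized rounding [RT], making the coordinates $k$ times smaller and $k$ times more frequent. Put
$$y_i=\frac1k\int_0^{b_i}1_{\{\pi_i(s)\le k^{-2},\ U_i\le k\pi_i(s)\}}\,ds\le\frac1kz_i(U_i/k).$$
Since $J(k\pi)/k\ge cJ(\pi)$ for $\pi\le k^{-2}$, we have $\sum_i\mathbb E|g_i|y_i\ge c\Phi_2$. By convexity, $0\le\phi_{ij}(y_i)\le1/k$ and
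$$\mathbb E\phi_{ij}(y_i)\le\int_0^{1/k}\phi_{ij}(z_i(u))\,du\le\mathbb E\phi_{ij}(f_i(g)).$$
Consequently $\mathbb E\exp(k\sum_i\phi_{ij}(y_i))\le e^{(e-1)k}$ for each $j$. So $M_i=\max_j\sum_{l\ne i}\phi_{lj}(y_l)$ satisfies $\mathbb EM_i\le k^{-1}\ln m+e-1\le e$.

Let $M=\max\{1,\max_j\sum_l\phi_{lj}(y_l)\}$. The vector $(y_i\operatorname{sign}(g_i)/M)_i$ belongs to $T$. Also $M\le1+M_i$, and $M_i$ is independent of $g_i$. Therefore
$$\ell_*(T)\ge\sum_i\mathbb E|g_i|y_i\cdot\mathbb E\frac1{1+M_i}\ge\frac{c\,\Phi_2}{1+e}.\qquad\square$$

**Remark 5.3** The three error terms have the right order.

(a) For $B_1^n$, with $P(u)=\Pr(|g|>u)$,
$$\Psi-\ell_*=\Phi-\ell_*=\int_0^\infty\big(\min\{1,nP(u)\}-1+(1-P(u))^n\big)\,du .$$
The integrand is nonnegative. For $n\ge4$ it is at least $1/16$ on $[\xi(2),\xi(1)]$, an interval of length $\sim1/\sqrt{\ln n}$. So the relative error is at least $c/\ln n$.

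(b) The same integral is positive for $n=2$, and both $\Phi$ and $\ell_*$ are additive over products. Hence $\Phi-\ell_*=cm$ for $(B_1^2)^m$, where $b=1$.

(c) Let $T\subset[-1,1]^{N\times N}$ be defined by the $m=N^N$ constraints $\sum_i|x_{i\sigma(i)}|\le1$, where $\sigma$ runs over all maps of $\{1,\dots,N\}$ into itself. Then $\ell_*(T)=\mathbb E\max_i\sum_l|g_{il}|\le CN$. Use in every coordinate the function equal to $\operatorname{sign}u$ if $P(|u|)\le1/N$ and to $0$ otherwise. This gives $\Phi(T)\ge N^2J(1/N)\ge cN\sqrt{\ln\ln(16m)}$.

We now evaluate (3) for the bodies of [GoLMP]. The first corollary replaces the four cases of their Theorem 5.1 by one formula, which is sharp in the whole range.

**Corollary 5.4** *For $1\le q_0<q_1\le\infty$ and $1\le t\le n^{1/r}$,*
$$\ell_*(B^n_{p_0}\cap tB^n_{p_1})\sim tn^{1/q_1}\sqrt\nu,\qquad\text{where }\ \nu=\min\{q_1,\ q_0+\ln(n/t^r),\ \ln(en)\}.$$

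**Proof:** Put $k=t^r$ and $l=ne^{1-\nu}\in[1,n]$. By Theorem 5.2, $\ell_*(L)\sim\Psi(L)$. Testing (3) on multiples of $1_{(0,l]}$ gives
$$\Psi(L)\ge c\min\{l^{1/q_0},\,tl^{1/q_1}\}\sqrt\nu .$$
Here $l^{1/q_1}\ge n^{1/q_1}/e$ and $l^{1/q_0}=tl^{1/q_1}(l/k)^{1/r}\ge tl^{1/q_1}/e$. This proves the lower bound.

If $\nu$ equals $q_1$ or $\ln(en)$, the upper bound follows from $\ell_*(L)\le t\,\mathbb E\|G\|_{q_1}$. Otherwise $q_0\le\nu<q_1$, and Hölder's inequality gives $h_L\le k^{1/q_0-1/\nu}\|\cdot\|_\nu$. Then
$$\ell_*(L)\le Ck^{1/q_0}(n/k)^{1/\nu}\sqrt\nu\le Ce\,tn^{1/q_1}\sqrt\nu.\qquad\square$$

**Corollary 5.5** *Let $0<p\le1$, $1/\gamma=1/p-1/2$ and $n^{-1/\gamma}<\rho<1$. Put $K=B^n_{p\infty}\cap\rho B_2^n$ and $\beta=\ln(2n\rho^\gamma)$.*

*(i) With absolute constants,*
$$\ell_*(K)\sim\rho^{2\frac{1-p}{2-p}}\sqrt\beta\,\min\Big\{\frac1{1-p},\ \beta\Big\}.$$

*(ii) If $p<1$ is fixed, $\rho\to0$ and $\beta\to\infty$, then*
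$$\ell_*(K)=\frac{1+o(1)}{1-p}\Big(\big(1-\tfrac p2\big)\rho^2\Big)^{\frac{1-p}{2-p}}\sqrt{2\beta}.$$

*(iii) If $p=1$ and $\beta\to\infty$, then $\ell_*(K)=\big(\frac{2\sqrt2}3+o(1)\big)\beta^{3/2}$.*

**Proof:** By Theorem B and the trivial bound $\ell_*(K)\ge cw_1$, it suffices to prove these statements for $\Psi=\Psi(K)$. Put $M=\rho^{-\gamma}\in(1,n)$. Then $\beta=\ln(2n/M)$ and $\rho\sqrt M=M^{1-1/p}=\rho^{2(1-p)/(2-p)}$.

(i) The Cauchy–Schwarz inequality on $(0,M)$ and (5) give
$$\Psi\le CM^{1-1/p}\sqrt\beta+\int_M^nv^{-1/p}\xi(v)\,dv.\tag{11}$$
The integral is at most $CM^{1-1/p}\sqrt\beta\min\{p/(1-p),\beta\}$, which proves the upper bound.

The admissible function $\rho\lfloor M\rfloor^{-1/2}1_{(0,\lfloor M\rfloor]}$ gives $\Psi\ge c\rho\sqrt{M\beta}$. This suffices if $p\le1/2$ or $\beta\le4$. Otherwise use the admissible function $\frac12\max\{M,\lceil v\rceil\}^{-1/p}$. On $[M,Me^{\beta/2}]\subset(0,n/2]$ it is at least $v^{-1/p}/8$, and $\xi\ge c\sqrt\beta$ there. Integrating over this interval gives the lower bound.

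(ii) Write an admissible function as $f(Ms)=M^{-1/p}h(s)$, and extend $f$ and $\xi$ by zero beyond $n$. Then $0\le h(s)\le s^{-1/p}$ and $\|h\|_{L_2}\le1$. The functions $\zeta(s)=\xi(Ms)/\sqrt{2\beta}$ tend to $1$ pointwise and are bounded by $C\sqrt{1+\ln_+(1/s)}$. Hence, uniformly in $h$,
$$\Big|\int h\zeta-\int h\Big|\le\|\zeta-1\|_{L_2(0,1)}+\int_1^\infty s^{-1/p}|\zeta-1|\,ds\to0 .$$
Under the two constraints on $h$, the integral $\int h$ is largest for $h_0(s)=\max\{s,s_0\}^{-1/p}$, where $s_0^{1-2/p}=1-p/2$. Indeed, $\|h_0\|_{L_2}=1$, and $h_0$ maximizes $h-s_0^{1/p}h^2/2$ pointwise. Its integral is $(1-p/2)^{(1-p)/(2-p)}/(1-p)$. The admissible functions $f(v)=M^{-1/p}h_0(\lceil v\rceil/M)$ attain this value in the limit.

(iii) The function $1/\max\{2M,\lceil v\rceil\}$ is admissible. Together with (11) this gives
$$\Psi=\int_M^n\frac{\xi(v)}v\,dv+O(\sqrt\beta)=(1+o(1))\int_0^\beta\sqrt{2u}\,du.\qquad\square$$

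## 6 Gelfand widths and approximate reconstruction

Let $\Gamma$ be a $k\times n$ matrix with independent standard Gaussian entries, and let $E=\ker\Gamma$. Write $R(T)=\max_{x\in T}\|x\|_2$. For a symmetric convex body, $R(T\cap E)$ governs the reconstruction of $x\in T$ from $\Gamma x$. Every point of $T$ consistent with the data is within $2R(T\cap E)$ of $x$, and no method has worst-case error below $R(T\cap E)$.

We use two inequalities of Gordon [Go1, Go2]. For nonempty compact sets $S\subset\rho S^{n-1}$ and $S'\subset\rho B_2^n$,
$$\mathbb E\min_{x\in S}\|\Gamma x\|_2>\rho(\sqrt k-1)-\ell_*(S),\qquad\mathbb E\min_{v\in S^{k-1}}h_{\Gamma S'}(v)\ge\ell_*(S')-\rho\sqrt k.\tag{12}$$
We also use Gaussian concentration. A $\rho$-Lipschitz function of a standard Gaussian vector has variance at most $\rho^2$, and deviates from its mean by more than $\rho u$ in a given direction with probability at most $e^{-u^2/2}$.

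Part (i) below is Gordon's estimate. A lower bound of the type in part (ii), with constant factors, is Theorem 1.8 of [GuLTV].

**Corollary 6.1** *Let $T=-T$ be given by (1), and let $0<\rho\le R(T)$ and $u>0$. Represent $T_\rho$ with the box $Q\cap\rho B_\infty^n$ and the extra constraint $\sum x_i^2/\rho^2\le1$. Put $d=\Phi(T_\rho)/\rho$ and $d'=d-50m-51$.*

*(i) If $\sqrt k\ge d+1+u$, then $R(T\cap E)\le\rho$ with probability at least $1-e^{-u^2/2}$.*

*(ii) If $\sqrt k+u<d'$, then with probability at least $1-2e^{-u^2/2}$,*
$$R(T\cap E)\ge\rho\Big(1-\frac{\sqrt k+u}{d'}\Big).$$

**Proof:** For (i), apply (12) and concentration to $S=T\cap\rho S^{n-1}$.

For (ii), fix $x\in T$ with $\|x\|_2=\rho$, and let $S'=\{y\in T_\rho\mid\langle x,y\rangle\ge0\}$. Then $h_{T_\rho}(G)$ is the maximum of $h_{S'}(G)$ and $h_{S'}(-G)$. These have equal means and variances at most $\rho^2$. By Theorem A,
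$$\ell_*(S')\ge\ell_*(T_\rho)-\rho\ge\rho d' .$$
Put $\theta=\sqrt k+u$. By (12) and concentration, with the stated probability we have $\Gamma S'\supset\rho(d'-\theta)B_2^k$ and $\|\Gamma x\|_2\le\rho\theta$. With $\alpha=(d'-\theta)/\theta$, there is then $y\in S'$ such that $\Gamma y=-\alpha\Gamma x$. The point $(\alpha x+y)/(1+\alpha)$ belongs to $T\cap E$, and its norm is at least $\alpha\rho/(1+\alpha)$. $\square$

Our example is the $p$-ellipsoid $\mathcal E=\{x\mid\|(x_i/\sigma_i)\|_p\le1\}$, where $\sigma_i>0$, $1\le p\le\infty$ and $1/p+1/q=1$. Its random sections were studied in [HPS, GuLTV], where sharp orders were found for many sequences $\sigma$. For $1<p\le2$ the general upper bound in [GuLTV] carries a factor $\sqrt q$. The bounds below are uniform in $p$, at the price of a constant factor in the codimension.

**Corollary 6.2** *For $1\le l<n$ define $\tau>0$ by $\sum_i\mathbb E\min\{1,|\sigma_ig/\tau|^q\}=l$, and put $\rho=l^{1/q-1/2}\tau$. Then $\ell_*(\mathcal E_\rho)\sim\rho\sqrt l$. Moreover, with probability at least $1-2e^{-ck}$,*
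$$R(\mathcal E\cap E)\le\rho\ \text{ if }k\ge Cl,\qquad R(\mathcal E\cap E)\ge\tfrac12\min\{\rho,R(\mathcal E)\}\ \text{ if }k\le cl .$$

**Proof:** Use the box with $b_i=\min\{\sigma_i,\rho\}$. By Theorem 5.2 and Corollary 6.1, it suffices to show that $\Phi(\mathcal E_\rho)\sim\rho\sqrt l$. If $\rho>R(\mathcal E)$, apply Corollary 6.1(ii) at the radius $R(\mathcal E)$; this is possible because $\Phi(\mathcal E_s)/s$ is non-increasing in $s$.

For the upper bound, split $g$ in the $i$-th term of (2) at the level $2\tau/\sigma_i$. Hölder's inequality and the estimate $\mathbb Eg^21_{\{|g|>2a\}}\le C\Pr(|g|>a)$ give
$$\Phi(\mathcal E_\rho)\le\rho\Big(\sum_i\mathbb Eg^21_{\{|\sigma_ig|>2\tau\}}\Big)^{1/2}+2\tau l^{1/q}\le C\rho\sqrt l .$$

For the lower bound, put $a_i=\min\{1,\sigma_i/\tau\}$, $\pi_i=\min\{1,|\sigma_ig/\tau|^q\}$ and
$$f_i(g)=\tfrac12\,l^{-1/p}\tau a_i\pi_i^{1/p}\operatorname{sign}g .$$
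We have $a_i^2\,\mathbb E\pi_i^{2/p}\le4\,\mathbb E\pi_i$. This is clear for $p\le2$, and for $p>2$ it follows from $\mathbb E\pi_i\ge a_i^q\Pr(|g|>1)\ge a_i^2/4$. So the Euclidean constraint holds. The other constraints follow from $\tau a_i\le\min\{\sigma_i,\tau\}$ and $l\ge1$.

Finally, $\mathbb E|g|a_i\pi_i^{1/p}\ge\mathbb E\pi_i/4$. If $\sigma_i\le\tau$ this holds pointwise, and otherwise it follows by restricting to $\{|g|>1\}$. Summing over $i$ gives $\Phi(\mathcal E_\rho)\ge\rho\sqrt l/8$. $\square$
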